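# The Size–Accuracy Tradeoff in Example-driven Design of Record Matching Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Record matching queries are often unions of similarity joins fitted to labeled pairs of records. A useful query must be both small and accurate, and real labels are rarely explained perfectly by any small query. We study how well a polynomial-time algorithm can meet both goals. Fix the number $D$ of similarity functions and the number $d\ge2$ of predicates per join. Let the algorithm use $\tilde O(K^{1+\alpha})$ joins, and compare its error on the examples with that of the best query having $K$ joins. For $0<\alpha\le 1$, we prove that the best achievable error ratio is $\Theta(\alpha^{-(\lfloor d/2\rfloor-1)})$. For $D=d=4$ the threshold is exactly $\lceil 1/\alpha\rceil$, and the same holds for fitting unions of axis-parallel rectangles in the plane. When $d=D$, ratio $1+\varepsilon$ is achievable with $\tilde O(K^{\lfloor D/2\rfloor})$ joins, which is near-linear for three similarity functions. The algorithms are deterministic. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the exact thresholds 2 and 3 also use the Unique Games Theorem.

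## 1. INTRODUCTION

To merge two customer lists or patient registries, one must decide which records describe the same entity. The decision is often expressed by rules such as

> (name similarity > 0.9 and address similarity > 0.6) or (name similarity > 0.5 and phone similarity > 0.95).

Each conjunction is a *similarity join*. Chaudhuri, Chen, Ganti and Kaushik [6] proposed deriving a union of such joins from examples of matching and non-matching pairs. They bound the number $K$ of joins, since every additional join costs execution time, burdens the reader and invites overfitting.

**Challenges:** If some $K$ joins explain all the labels, greedy covering finds $O(K\log n)$ joins that do so too, where $n$ is the number of examples. In practice some non-matches must be admitted to obtain good recall. The joins then interact, because a non-match admitted by one join is free for all the others. The guarantee in [6] applies when no non-match is admitted, and the general case is handled by a heuristic. If size is ignored and joins may use all similarity functions, the most accurate query can be found by a minimum cut [21], but it may need as many joins as there are matches. This leaves the main question of example-driven design: *how accurate can an efficiently found query be if it must stay small?*

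We compare against the best query with $K$ joins, each having at most $d$ predicates over a fixed number $D$ of similarity functions. Our contributions are the following.

1. With $\tilde O(K^{1+\alpha})$ joins and $0<\alpha\le1$, the best error ratio achievable in polynomial time is $\Theta(\alpha^{-(\lfloor d/2\rfloor-1)})$, for all $2\le d\le D$. With $\tilde O(K)$ joins, a constant ratio is possible exactly when $d\le3$.
2. For $D=d=4$ we determine the tradeoff exactly. It is the staircase of Table 1.
3. When $d=D$, ratio $1+\varepsilon$ is achievable with $\tilde O(K^{\lfloor D/2\rfloor})$ joins. For $D=4$ and $D=5$, any smaller exponent rules out every ratio below 2.

All lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The exact lower bounds 2 and 3 also use the recent proof of the Unique Games Conjecture [15].

**Table 1: The threshold ratio with $\tilde O(K^{e})$ joins, for $D=d=4$**

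| Exponent $e$ | $e\ge 2$ | $[\frac32,2)$ | $[\frac43,\frac32)$ | $[1+\frac1r,\,1+\frac1{r-1})$ | $e=1$ |
|---|---|---|---|---|---|
| Ratio | 1 | 2 | 3 | $r$ | no constant |

One algorithm gives all the upper bounds. A linear program decides which examples to give up, and greedy covering fits the rest exactly. The lower bounds hide a hypergraph in the similarity values, so that a small query can act on individual vertices but cannot recognize edges.

Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 discusses variants and limitations, and Section 7 concludes.

## 2. RELATED WORK

Chaudhuri et al. [6] prove that their design problem is NP-hard and obtain a $(1-1/e)$-approximation of recall when no false positive is allowed. The greedy bound for consistent labels is classical [4]. Bilenko et al. [3] treat the learning of blocking rules as red-blue set cover. Kolaitis et al. [14] study the selection of rules under both error and size objectives. Their approximation ratios, which build on Peleg's algorithm [17], grow at least as the square root of the number of candidate rules.

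Tao and Wang [21] and Tao [20] study monotone classification with noisy labels, motivated by record matching. They do not bound the classifier's size in terms of $K$. Geometric covering is known to be APX-hard for rectangles and for four-dimensional anchored boxes [5, 2]. Those results do not address a solution that may be polynomially larger than the optimum. Daniely et al. [8] prove a related tradeoff between computation and sample size for sparse halfspaces, under an average-case assumption.

Several of our tools have precedents. Lemma 4 uses a halving argument in the spirit of Seidel [19]. Lemma 6 is a relative of the $O(K^{\lfloor D/2\rfloor})$ bound on the complexity of a union of orthants [11]. The overlapping prefixes of Section 5 resemble the rectangles of Pach and Tardos [16], and reductions from vertex cover to error minimization are standard (see [22]). Lemma 9 is a dense model theorem for the cylinder intersections of Babai et al. [1]. Its proof follows the minimax method of [10, 18], which Conlon and Gowers [7] applied to random sets.

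## 3. PROBLEM DEFINITION

Throughout, $2\le d\le D$ are constants and $k=\lfloor d/2\rfloor$. The notation $\tilde O$ hides a factor $(\varepsilon^{-1}\log n)^{O(1)}$, where $\varepsilon\in(0,1)$ is an accuracy parameter.

### 3.1 Operator Trees

A record pair is represented by its vector of $D$ similarity values. The input consists of multisets $\Delta^+$ and $\Delta^-$ of positive and negative points, $n\ge 2$ in total. Only the order within each coordinate matters. We therefore replace values by ranks and work in the grid $G=\{0,\dots,2^m-1\}^D$, where $m=\lceil\log_2 n\rceil$.

*Definition 1.* A *corner* $c\in G$ defines the *similarity join* $\mathrm{up}(c)=\{x\in G:x\ge c\}$, with inequalities taken coordinatewise. Its *arity* is the number of nonzero coordinates of $c$. Following [6], an *operator tree* in $SJU(d,K)$ is a union of at most $K$ joins of arity at most $d$.

### 3.2 Size and Accuracy

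Let $FP(T)$ count the negative examples inside a tree $T$, and $FN(T)$ the positive examples outside it. Fix $\lambda\in[1,\infty]$ and put
$$\mathrm{err}(T)=FP(T)+\lambda\, FN(T),\qquad \mathrm{OPT}_K=\min_{T\in SJU(d,K)}\mathrm{err}(T).$$
The choice $\lambda=1$ counts mistakes. The choice $\lambda=\infty$ requires $FN(T)=0$, as in blocking. We treat a false-positive budget in Section 6.1.

*Definition 2.* A *$(\rho,\alpha)$-designer* is a polynomial-time algorithm that, given the examples and $K$, returns a tree $T\in SJU(d,\,K^{1+\alpha}(\log n)^{O(1)})$ with $\mathrm{err}(T)\le\rho\cdot\mathrm{OPT}_K$. It may be randomized, with success probability $2/3$. Let $\rho^*(\alpha)$ be the infimum of the constants $\rho$ for which one exists.

A positive and a negative example at the same point show that $\rho^*(\alpha)\ge1$.

**THEOREM 1.** *The following upper bounds are unconditional and are achieved deterministically. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

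*(a) For $0<\alpha\le1$,*
$$\frac{\alpha^{-(k-1)}}{2\,(k-1)!}\ \le\ \rho^*(\alpha)\ \le\ \binom Dd\binom dk\left\lceil \frac d\alpha\right\rceil^{k-1}.$$
*Moreover, $\tilde O(K)$ joins suffice for ratio $O(\log^{k-1}(2K))$, and $\rho^*(0)$ is finite exactly when $d\le3$.*

*(b) If $D=d=4$, then $\rho^*(\alpha)=\lceil1/\alpha\rceil$ for every $\alpha>0$.*

*(c) If $d=D$, then $\rho^*(\alpha)=1$ for $\alpha\ge k-1$. If $d\ge4$, then $\rho^*(\alpha)\ge2$ for $\alpha<1$.*

*The lower bounds 2 and 3 in (b), and 2 in (c), use the Unique Games Theorem [15].*

## 4. ALGORITHMS

We first give a linear relaxation (Section 4.1) and a condition under which it can be rounded to a small tree (Section 4.2). We then verify the condition in three settings (Sections 4.3–4.5). We may assume $K\le n$.

### 4.1 A Linear Relaxation

A *dyadic interval* has the form $[j2^a,(j+1)2^a)$. Any two are nested or disjoint. A *box* is a product of dyadic intervals in $G$, and its *shape* is the vector of their lengths. There are $f=(m+1)^D$ shapes, and each point lies in one box of each shape.

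Let $\mathcal B$ be the set of boxes in which at most $d$ intervals differ from the full range. The lower corner $c(B)$ of such a box has arity at most $d$. A *line* is the set of boxes with a given shape and given intervals in all coordinates but one.

The program has three kinds of nonnegative variables:

- $y_B$ says that box $B\in\mathcal B$ is used.
- $z_{xB}$, for $x\in\Delta^+\cap B$, says that $B$ is responsible for $x$.
- $h_p$ says that the negative example $p$ is admitted.

Write
$$u_x=\sum_{B\ni x}z_{xB},\qquad z_x(c)=\sum_{B\ni x,\ c(B)\le c}z_{xB}.$$
We minimize $\sum_p h_p+\lambda\sum_x(1-u_x)$ subject to

1. $\sum_B y_B\le fK$;
2. the sum of $y_B$ over any line is at most 1;
3. $z_{xB}\le y_B$ and $u_x\le1$;
4. $h_p\ge z_x(p)$ for all $x\in\Delta^+$ and $p\in\Delta^-$.

For $\lambda=\infty$ we impose $u_x=1$. The program has polynomial size.

**LEMMA 2.** *For every $T\in SJU(d,K)$ there is a feasible solution with $\sum h_p=FP(T)$ and $\sum(1-u_x)=FN(T)$.*

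*Proof.* A suffix of $\{0,\dots,2^m-1\}$ is a union of at most $m+1$ dyadic intervals. So $T$ is a union of at most $fK$ boxes of $\mathcal B$. Enlarge each to an inclusion-maximal box inside $T$, which still belongs to $\mathcal B$. Set $y_B=1$ for these boxes and $y_B=0$ for the rest.

Suppose two chosen boxes $B,B'$ lie on a line, with $B'$ later in coordinate $i$. The parent of the $i$th interval of $B'$ starts no earlier than the $i$th interval of $B$. Replacing that interval by its parent therefore keeps $B'$ inside $\mathrm{up}(c(B))\subseteq T$. This contradicts maximality, so constraint 2 holds.

For each positive $x\in T$, set $z_{xB}=1$ for one chosen box containing it. Let $h_p$ indicate whether $p\in T$. If $z_x(p)=1$, then $p\ge c(B)$ for a chosen $B$, so $p\in T$. Thus constraint 4 holds. $\square$

### 4.2 Rounding

The rounding works if, whichever positives remain uncovered, some corner covers many of them and collects a good share of the fractional weight of one of them.

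*Definition 3.* A feasible solution is *$(r,\tau)$-concentrated* if the following holds. For every probability distribution $\mu$ on $\Delta^+$, there are a point $x$ in its support and a corner $c$ of arity at most $d$ such that
$$\mu(\mathrm{up}(c))\ge\tau\qquad\text{and}\qquad z_x(c)\ge (u_x-\varepsilon)/r .$$

The algorithm takes a parameter $r\ge1$ and has three steps.

**Step 1—Relaxation:** Solve the linear program.

**Step 2—Selection of examples:** For a threshold $\theta\in(0,1-\varepsilon]$, keep the positives with $u_x\ge\theta+\varepsilon$ and the negatives with $h_p<\theta/r$.

**Step 3—Greedy covering:** Among the joins of arity at most $d$ that contain no kept negative, add one covering the most uncovered kept positives. Repeat until none remain, and call the result $T_\theta$.

Each round of Step 3 is the maximum rectangle problem of [6] with no negatives allowed. Enumerating corners solves it in polynomial time. Step 2 has only $O(n)$ distinct outcomes, so we try them all and return the best tree.

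**LEMMA 3.** *If the solution is $(r,\tau)$-concentrated, every $T_\theta$ has at most $1+\tau^{-1}\ln n$ joins. For uniformly random $\theta$,*
$$\mathbb E\,FP(T_\theta)\le\frac{r}{1-\varepsilon}\sum_p h_p,\qquad \mathbb E\,FN(T_\theta)\le\frac1{1-\varepsilon}\sum_x(1-u_x).$$
*In particular, the returned tree has error at most $\frac r{1-\varepsilon}\mathrm{OPT}_K$.*

*Proof.* Apply Definition 3 to the uniform distribution on the uncovered kept positives. The resulting $x$ and $c$ satisfy $z_x(c)\ge\theta/r$. Any negative $p\ge c$ has $h_p\ge z_x(p)\ge z_x(c)\ge\theta/r$, so it was not kept. Hence $\mathrm{up}(c)$ is available in Step 3, and each round covers at least a $\tau$ fraction of what remains. This gives the size bound.

The tree errs only on discarded examples. A negative $p$ is discarded when $\theta\le rh_p$, and a positive $x$ when $\theta>u_x-\varepsilon$. These events have probabilities at most $rh_p/(1-\varepsilon)$ and $(1-u_x)/(1-\varepsilon)$. The last claim follows from Lemma 2. $\square$

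### 4.3 Any Number of Similarity Functions

Given two points in $d$ dimensions, one of them falls below the other in at most $k$ coordinates. Consequently, a typical point of a heavy box can be turned into a heavy corner by lowering only $k$ of its coordinates. This is the source of the exponent in Theorem 1.

**LEMMA 4.** *Let $\mu$ be a distribution on $\{0,\dots,2^m-1\}^d$, let $b\ge2$ and $L\ge1$ be integers, and let $\tau>0$. Call $c$ heavy if $\mu(\mathrm{up}(c))\ge\tau$. Each point $x$ can be assigned a set $C(x)$ of at most $\binom dkL^{k-1}$ heavy corners so that, for every corner $a$,*
$$\mu\{x\ge a:\text{ no }c\in C(x)\text{ satisfies }c\ge a\}\ \le\ \frac d{b^L}+2\binom dk(bL)^d\,\tau .$$

*Proof.* Fix a coordinate $i$. Put $t_0=0$ and $t_{b^L}=2^m$. For $0<j<b^L$, let $t_j$ be the least $t$ with $\mu(x_i\le t)\ge j/b^L$. The mass strictly between consecutive thresholds is at most $b^{-L}$. For $\ell\in[L]$, the *level-$\ell$ intervals* are $[t_{jw},t_{(j+1)w})$, where $w=b^{L-\ell}$ and $0\le j<b^\ell$. They form nested partitions, in which some intervals may be empty.

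For a $k$-set $I\subseteq[d]$ and $\ell\in[L]^I$, define a corner $c(x,I,\ell)$ as follows. Outside $I$ it agrees with $x$. For $i\in I$, its coordinate is the left endpoint of the level-$\ell_i$ interval containing $x_i$. This corner is nondecreasing in $\ell$.

For each $I$, take the maximal vectors $\ell$ for which $c(x,I,\ell)$ is heavy, and put their corners in $C(x)$. These vectors form an antichain in $[L]^k$, so there are at most $L^{k-1}$ of them.

Now fix $a$. Raising each $a_i$ to the least threshold that is at least $a_i$ loses mass at most $d/b^L$ in total. What remains of $\mathrm{up}(a)$ is a union of at most $(bL)^d$ products of intervals of levels in $[L]$. Let $R$ be one such product. For $x\in R$ put
$$N(x)=\{x'\in R:\ x'_i<x_i\text{ for at most }k\text{ indices }i\}.$$
Let $\sigma=\binom dk\tau$ and $E=\{x\in R:\mu(N(x))<\sigma\}$. Every pair $x,x'\in R$ satisfies $x'\in N(x)$ or $x\in N(x')$. Therefore $\mu(E)^2\le2\sigma\mu(E)$, which gives $\mu(E)\le2\sigma$.

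If $x\in R\setminus E$, then for some $k$-set $I$ the set $\{x'\in R:x'_i\ge x_i\text{ for all }i\notin I\}$ has mass at least $\tau$. Let $\ell$ list the levels of the intervals of $R$ on $I$. That set lies in $\mathrm{up}(c(x,I,\ell))$, so this corner is heavy and some member of $C(x)$ is at least as large. The corner also lies in $R$, so it is at least $a$. Summing the bound on $\mu(E)$ over all $R$ proves the lemma. $\square$

**THEOREM 5.** *For every integer $L\ge1$, every feasible solution is $(r,\tau)$-concentrated with $r=\binom Dd\binom dkL^{k-1}$ and $1/\tau=\tilde O(L^dK^{1+d/L})$.*

*Proof.* Put
$$\delta=\frac{\varepsilon}{fK},\qquad b=\left\lceil(2d/\delta)^{1/L}\right\rceil,\qquad \tau=\frac{\delta}{4\binom dk(bL)^d}.$$
Then $1/\tau$ is as stated, and the bound in Lemma 4 is at most $\delta$.

Given $\mu$, apply that lemma to its marginal on each set of $d$ coordinates, and pad the corners with zeros. Each $x$ receives a set $C(x)$ of at most $r$ heavy corners of arity at most $d$.

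Say that $x$ *misses* $B$ if $x\in B$ and no $c\in C(x)$ satisfies $c\ge c(B)$. Each $B\in\mathcal B$ is missed with probability at most $\delta$. By constraints 3 and 1,
$$\mathbb E_{x\sim\mu}\sum_{B\text{ missed by }x}z_{xB}\ \le\ \delta\sum_B y_B\ \le\ \varepsilon .$$
So some $x$ in the support has $\sum_{c\in C(x)}z_x(c)\ge u_x-\varepsilon$, and one of its corners satisfies Definition 3. If $C(x)$ is empty, then $u_x\le\varepsilon$ and the zero corner works. $\square$

### 4.4 Ratio Close to One

In this subsection and the next, $d=D$. We now use the line constraints. Their effect is that a box known in all coordinates but one is almost determined.

**LEMMA 6.** *Let $\mathcal A$ be a set of boxes in a fixed dimension $e\ge2$, with at most $g\ge1$ on any line. The number of distinct nonempty intersections of nonempty subfamilies of $\mathcal A$ is $O\big((g(m+1)^e)^e\,|\mathcal A|^{\lfloor e/2\rfloor}\big)$.*

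*Proof.* In each coordinate, a nonempty intersection takes the shortest of the participating intervals. It is therefore the intersection of at most $e$ members.

Call a coordinate *private* to a member if that member's interval is strictly shorter than those of all other current members. While at least two members remain and one has at most one private coordinate, delete it. At the end, either one member remains or each has at least two private coordinates. In both cases at most $\lfloor e/2\rfloor$ remain.

We count the ways to undo a deletion. Let $B$ be the deleted box and $Q$ the intersection of the members left at that moment. In all coordinates but at most one, the interval of $B$ contains that of $Q$. Hence $Q$, the shape of $B$ and the exceptional coordinate determine a line containing $B$. There are at most $e(m+1)^eg$ choices for $B$, and fewer than $e$ deletions to undo. $\square$

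Call a box *active* if $y_B\ge\varepsilon/f$. There are at most $A=f^2K/\varepsilon$ active boxes, and at most $f/\varepsilon$ on any line. Since $x$ lies in only $f$ boxes,
$$\sum_{\text{active }B\ni x}z_{xB}\ \ge\ u_x-\varepsilon. \tag{1}$$

**THEOREM 7.** *If $d=D$, every feasible solution is $(1,\tau)$-concentrated with $1/\tau=\tilde O(K^k)$.*

*Proof.* Let $Q(x)$ be the intersection of the active boxes containing $x$, or $G$ if there are none. By Lemma 6, $Q(x)$ takes $\tilde O(K^k)$ values. Given $\mu$, let $Q$ be the most likely value and choose $x$ in the support with $Q(x)=Q$. Then $\mathrm{up}(c(Q))$ has mass at least $1/\tilde O(K^k)$, and (1) gives $z_x(c(Q))\ge u_x-\varepsilon$. $\square$

### 4.5 Four Similarity Functions

Lemma 6 is linear in three dimensions. In four dimensions we split the boxes into $r$ classes, within each of which the fourth coordinate contributes only a factor of about $K^{1/r}$.

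**THEOREM 8.** *If $D=d=4$ and $r\ge1$ is an integer, every feasible solution is $(r,\tau)$-concentrated with $1/\tau=\tilde O(K^{1+1/r})$.*

*Proof.* Given $\mu$, write $w(J)=\mu(x_4\in J)$ for a dyadic interval $J$. For $j\in[r]$, say that $J$ has *class* $j$ if
$$(2A)^{-j/r}<w(J)\le(2A)^{-(j-1)/r}.$$
An active box $B$ inherits the class of its fourth interval $B_4$. Active boxes without a class have mass at most $1/(2A)$ each. So the points outside all of them, which we call *typical*, have mass at least $1/2$.

For a typical $x$, (1) gives a class whose active boxes carry weight at least $(u_x-\varepsilon)/r$ at $x$. Let $Q(x)$ be the intersection of the active boxes of that class containing $x$, or $G$ if there are none. Then $z_x(c(Q(x)))\ge(u_x-\varepsilon)/r$. As in Theorem 7, it suffices to show that $Q(x)$ takes $\tilde O(K^{1+1/r})$ values.

For an interval $J$ that has a class, let $\mathcal A_J$ consist of the active boxes $B$ of that class with $B_4\supseteq J$. Suppose $Q(x)\neq G$ has fourth interval $J$. Then $J$ is the fourth interval of one of the intersected boxes, so all of them belong to $\mathcal A_J$.

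Project $\mathcal A_J$ to the first three coordinates. Since there are at most $m+1$ choices for $B_4$, any line contains at most $(m+1)f/\varepsilon$ projections. By Lemma 6 with $e=3$, there are $\tilde O(|\mathcal A_J|)$ such values of $Q(x)$.

Finally, an active box $B$ belongs to at most $(m+1)(2A)^{1/r}$ families $\mathcal A_J$. Indeed, the relevant intervals $J\subseteq B_4$ of any one length are disjoint, and each has $w(J)>(2A)^{-1/r}w(B_4)$. Hence $\sum_J|\mathcal A_J|=\tilde O(K^{1+1/r})$. $\square$

## 5. LOWER BOUNDS

Fix $k\ge2$ and an integer $L\ge1$, and let
$$\Lambda=\Big\{\ell\in\mathbb Z_{\ge0}^k:\sum_i\ell_i=L\Big\},\qquad r=|\Lambda|=\binom{L+k-1}{k-1}.$$
We reduce from vertex cover in an $r$-uniform hypergraph $(V,E)$ with $E\ne\emptyset$. Let $q=|V|$, and let $\mathrm{vc}$ be the size of a minimum cover. Write each edge as a tuple $(v_\ell)_{\ell\in\Lambda}$ in one fixed order.

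Every example will encode a tuple of $r$ vertices. Edges will be positive and constant tuples negative. A join able to read two vertices of the tuple could tell the two kinds apart, and our encoding makes that too expensive.

### 5.1 Splitting a Vertex into Shares

Let $S=[M]^k$. An element $s\in S$ consists of $k$ *shares* and encodes the vertex $\phi(s)$, for a map $\phi:S\to V$. Put $\nu_v(s)=q\cdot\mathbf 1[\phi(s)=v]$. Expectations over $S$ and its powers are uniform.

A *cylinder product* is a function $\prod_{i=1}^k\chi_i$ on $S$, where $\chi_i$ is $\{0,1\}$-valued and ignores share $i$. Let $\mathcal K$ be the convex hull of the cylinder products and their negatives, and put $\|F\|=\max_{\psi\in\mathcal K}\mathbb E[F\psi]$. By multilinearity, $\mathcal K$ also contains the products in which each $\chi_i$ is $[0,1]$-valued.

**LEMMA 9.** *Let $0<\gamma<1$. For a suitable $M=O(q^2/\gamma^4)$, a uniformly random $\phi$ has the following properties with probability at least $0.99$. For every $v\in V$ we have $|\mathbb E\nu_v-1|\le\gamma$, and for every $g:S\to[0,1]$ there is $\hat g:S\to[0,1]$ with $\|\nu_vg-\hat g\|\le\gamma$.*

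*Proof.* Let $t=\lceil16/\gamma^2\rceil$. Let $\mathcal F$ consist of the positive parts $\psi'_+$ of averages $\psi'$ of $t$ signed cylinder products. It contains the constant 1, and $|\mathcal F|\le2^{t(kM^{k-1}+1)}$. For fixed $v$ and $F\in\mathcal F$, Hoeffding's inequality gives
$$\Pr_\phi\big[\,|\mathbb E(\nu_v-1)F|>\gamma/4\,\big]\le2\exp\big(-M^k\gamma^2/(8q^2)\big).$$
Take $M$ to be a sufficiently large constant multiple of $q^2/\gamma^4$. By a union bound, with probability at least $0.99$ none of these events occurs. The choice $F=1$ gives the first property.

For the second, the minimax theorem gives
$$\min_{\hat g}\|\nu_vg-\hat g\|=\max_{\psi\in\mathcal K}\big(\mathbb E[\nu_vg\psi]-\mathbb E\psi_+\big)\le\max_{\psi\in\mathcal K}\mathbb E[(\nu_v-1)\psi_+].$$
Given $\psi$, sample $t$ terms from its convex combination and let $\psi'$ be their average. At each $s$, the expected value of $|\psi(s)-\psi'(s)|$ is at most $t^{-1/2}\le\gamma/4$. Since $\mathbb E|\nu_v-1|\le3$, some outcome satisfies $\mathbb E\big[|\nu_v-1|\,|\psi-\psi'|\big]\le3\gamma/4$. Also $\mathbb E[(\nu_v-1)\psi'_+]\le\gamma/4$. The maximum above is therefore at most $\gamma$. $\square$

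Fix such a $\phi$ and put $\eta=r2^r\gamma$. Now let $s=(s_\ell)_{\ell\in\Lambda}\in S^\Lambda$. The next lemma says that tests which each see only one complete encoding behave as if each were given its own vertex and some shared random bits.

**LEMMA 10.** *Suppose each $g_\ell:S^\Lambda\to[0,1]$ ignores at least one share of $s_{\ell'}$, for every $\ell'\ne\ell$. Then there are functions $\hat g_{\ell,v}:S^\Lambda\to[0,1]$ such that, for every tuple $(v_\ell)\in V^\Lambda$,*
$$\Big|\ \mathbb E\prod_\ell\nu_{v_\ell}(s_\ell)\,g_\ell(s)-\mathbb E\prod_\ell\hat g_{\ell,v_\ell}(s)\ \Big|\le\eta .$$

*Proof.* For each $v$, fix one map $g\mapsto\hat g$ given by Lemma 9. Obtain $\hat g_{\ell,v}$ by applying it to $g_\ell$ as a function of $s_\ell$, separately for each value of the other arguments. Then $\hat g_{\ell,v}$ ignores every share outside $s_\ell$ that $g_\ell$ ignores.

Replace the $r$ factors one at a time. When replacing factor $\ell$, fix all $s_{\ell'}$ with $\ell'\ne\ell$. Each other factor ignores a share of $s_\ell$. As a function of $s_\ell$, their product is therefore a member of $\mathcal K$ times the constant $\prod\nu_{v_{\ell'}}(s_{\ell'})$, taken over the other factors not yet replaced. This constant has expectation at most $(1+\gamma)^r\le2^r$. So each replacement changes the overall expectation by at most $2^r\gamma$. $\square$

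### 5.2 Constructing the Examples

Let $W$ be an integer chosen later. Given *padding* $\omega\in[W]^{k\times L}$ and $s\in S^\Lambda$, form $k$ strings
$$X_i=(\text{block }0,\ \omega_{i,1},\ \text{block }1,\ \dots,\ \omega_{i,L},\ \text{block }L).$$
Block $j$ of $X_i$ lists, in a fixed order, the $i$th shares of all $s_\ell$ with $\ell_i=j$.

For example, let $k=L=2$ and name the three encodings $(a_j,b_j)$. With $*$ standing for padding,
$$X_1=a_0*a_1*a_2,\qquad X_2=b_2*b_1*b_0 .$$
Prefixes that reveal one pair $(a_j,b_j)$ need two padding symbols. Prefixes that reveal two pairs need at least three.

Identify each string with its lexicographic rank, and associate with $(\omega,s)$ the point
$$(X_1,-X_1,\dots,X_k,-X_k).$$
Append constant coordinates if $D>2k$. On these points a join is a product of $k$ intervals, and every such product is a join of arity at most $2k\le d$.

The point is a positive example if $(\phi(s_\ell))_\ell$ is an edge. It is a negative example if all $\phi(s_\ell)$ are equal. All other points are omitted. Put
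$$K=r\,W^L|S|^r,\qquad Z=W^{kL}(|S|/q)^r .$$

**LEMMA 11.** *Some tree in $SJU(d,K)$ has $FN=0$ and $FP\le(1+\eta)\,Z\cdot\mathrm{vc}$.*

*Proof.* Let $C$ be a minimum cover. For $\ell\in\Lambda$, consider the prefixes of $X_1,\dots,X_k$ ending with blocks $\ell_1,\dots,\ell_k$. Together they contain $L$ padding symbols and determine $s_\ell$. Fixing them defines a product of intervals.

Take one join for each $\ell$ and each value of these prefixes with $\phi(s_\ell)\in C$. This uses at most $K$ joins and covers every positive example. The covered negatives are those whose vertex lies in $C$. Their number is $Z\sum_{v\in C}(\mathbb E\nu_v)^r\le(1+\eta)Z|C|$. $\square$

### 5.3 Small Trees Yield Vertex Covers

**LEMMA 12.** *Every tree with at most $\gamma W^{L+1}/(2L+2)^k$ joins satisfies*
$$FP+FN\ \ge\ (1-\gamma)\,Z\,\big(\mathrm{vc}-2\eta(|V|+|E|)\big).$$

*Proof.* Discard empty joins, and view the others as products of intervals whose endpoints are strings.

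Given $\omega$, define the *depth* of a join in coordinate $i$ as the largest $j$ such that $(\omega_{i,1},\dots,\omega_{i,j})$ equals the first $j$ padding symbols of one of its two endpoints. If this depth is $j$, both endpoint comparisons are decided by $\omega$ and blocks $0,\dots,j$ of $X_i$.

For random $\omega$ the $k$ depths are independent, and each is at least $j$ with probability at most $2W^{-j}$. Their sum therefore exceeds $L$ with probability at most $(2L+2)^kW^{-(L+1)}$. So for at least a $1-\gamma$ fraction of paddings, every join has depth sum at most $L$. Fix such an $\omega$.

Assign each join to some $\ell\in\Lambda$ that is coordinatewise at least its depth vector. Let $g_\ell(s)=1$ if no join assigned to $\ell$ contains the point of $(\omega,s)$, and $g_\ell(s)=0$ otherwise. For $\ell'\ne\ell$ there is an $i$ with $\ell'_i>\ell_i$, and $g_\ell$ ignores the $i$th share of $s_{\ell'}$. Thus Lemma 10 applies.

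For a tuple $\mathbf v$, put $U(\mathbf v)=\mathbb E\prod_\ell\nu_{v_\ell}(s_\ell)g_\ell(s)$. Count mistakes with padding $\omega$ in units of $(|S|/q)^r$. An edge $e$ contributes $U(e)$ false negatives. A vertex $v$ contributes
$$P_v=(\mathbb E\nu_v)^r-U(v,\dots,v)\ \ge\ 1-\eta-U(v,\dots,v)$$
false positives.

Define a random set $C\subseteq V$ as follows. Choose $s$ uniformly. Then leave each $v$ out of $C$ independently, with probability $\pi_v(s)=\prod_\ell\hat g_{\ell,v}(s)$. By Lemma 10,
$$\Pr[v\in C]\le1-U(v,\dots,v)+\eta\le P_v+2\eta .$$
For an edge $e=(v_\ell)$, the same lemma gives
$$\Pr[e\cap C=\emptyset]=\mathbb E\prod_\ell\pi_{v_\ell}(s)\le\mathbb E\prod_\ell\hat g_{\ell,v_\ell}(s)\le U(e)+\eta .$$
Adding one vertex for each missed edge turns $C$ into a cover. Hence
$$\mathrm{vc}\le\sum_vP_v+\sum_eU(e)+2\eta(|V|+|E|).$$
Summing over the suitable paddings completes the proof. $\square$

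**THEOREM 13.** *If $\alpha<1/L$, a $(\rho,\alpha)$-designer yields a randomized polynomial-time algorithm that estimates $\mathrm{vc}$ in $r$-uniform hypergraphs within a factor $\rho+o(1)$.*

*Proof.* Take $\gamma=(|V|+|E|)^{-2}$ and fix $\alpha'$ with $\alpha<\alpha'<1/L$. The instance has at most $K^k$ examples. So for large $K$, the number of joins returned by the designer is at most
$$K^{1+\alpha'}\le(r|S|^r)^2\,W^{L+\alpha'L}.$$
Since $\alpha'L<1$, a polynomially large $W$ brings this below the bound of Lemma 12. The whole construction then has polynomial size.

Since $\lambda\ge1$, the returned tree has $FP+FN\le\rho\cdot\mathrm{OPT}_K$. By Lemmas 11 and 12, $(FP+FN)/Z$ lies between $(1-o(1))\,\mathrm{vc}$ and $(\rho+o(1))\,\mathrm{vc}$. $\square$

### 5.4 Proof of Theorem 1

We use the following results on the size of a minimum vertex cover in unweighted $r$-uniform hypergraphs. For fixed $r$ and $\varepsilon>0$, it is NP-hard to approximate

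- within $r-1-\varepsilon$, for $r\ge3$ [9];
- within $r-\varepsilon$, for $r\ge4$ [12, Theorem 1.6 and Remark 1.8];
- within $r-\varepsilon$, for $r=2,3$, by [13] together with the Unique Games Theorem [15].

*(a)* Lemma 3 and Theorem 5 with $L=\lceil d/\alpha\rceil$ give the upper bound, since $\varepsilon$ is arbitrary. Taking $L=\lceil\log_2(2K)\rceil$ instead gives $\tilde O(K)$ joins and ratio $O(\log^{k-1}(2K))$. This ratio is constant when $d\le3$.

The lower bound is trivial if $k=1$ or $\alpha=1$. Otherwise put $L=\lceil1/\alpha\rceil-1\ge1$. Then $\alpha<1/L$ and $r\ge\alpha^{-(k-1)}/(k-1)!$. Theorem 13 and [9] give $\rho^*(\alpha)\ge\max(1,r-1)\ge r/2$. Letting $\alpha\to0$ shows that $\rho^*(0)=\infty$ for $d\ge4$.

*(b)* Let $r=\lceil1/\alpha\rceil$. Since $1/r\le\alpha$, Lemma 3 and Theorem 8 give $\rho^*(\alpha)\le r$. For $r\ge2$, apply Theorem 13 with $k=2$ and $L=r-1$. Then $|\Lambda|=r$ and $\alpha<1/L$, so $\rho^*(\alpha)\ge r$.

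*(c)* The first claim follows from Lemma 3 and Theorem 7. For the second, apply Theorem 13 with $L=1$, where $r=k\ge2$. $\square$

## 6. DISCUSSION

### 6.1 A Budget on False Positives

The formulation in [6] maximizes recall subject to $FP\le\beta|\Delta^-|$. Let $F^*$ be the fewest false negatives of any such tree in $SJU(d,K)$. Change the linear program to minimize $\sum(1-u_x)$, with the added constraint $\sum h_p\le\beta|\Delta^-|$.

Theorems 5, 7 and 8 hold for every feasible solution, so their size bounds and values of $r$ still apply. By Lemmas 2 and 3, a random threshold gives
$$\mathbb E\,FP\le\frac{r\beta|\Delta^-|}{1-\varepsilon},\qquad\mathbb E\,FN\le\frac{F^*}{1-\varepsilon}.$$
Thus the factor $r$ falls only on the false positives. The fixed threshold $\theta=(1-\varepsilon)/2$ meets twice these two bounds simultaneously, by Markov's inequality.

### 6.2 Two-sided Predicates

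Under the map $x\mapsto(x_1,-x_1,\dots,x_k,-x_k)$, unions of axis-parallel boxes in $\mathbb R^k$ become operator trees with $D=d=2k$. The instances of Section 5 have exactly this form. Hence all bounds of Theorem 1 with $D=d=2k$ hold for fitting unions of boxes to labeled points, under the same assumptions. In particular, Table 1 is also the exact tradeoff for rectangles in the plane.

### 6.3 Limitations

Our results are asymptotic in $K$ with $D$ fixed. The linear program has size $n^{O(D)}$, the logarithmic factors are large, and we make no claim about practical running time. For $D=d\ge6$, we place the least size exponent that permits ratio $1+\varepsilon$ only between 2 and $\lfloor D/2\rfloor$. The constants in Theorem 1(a) are also not determined in general.

## 7. CONCLUSION

We studied how much accuracy an efficient designer must give up to keep a record matching query small. For a fixed number of similarity functions and $\tilde O(K^{1+\alpha})$ joins with $0<\alpha\le1$, the best error ratio is $\Theta(\alpha^{-(\lfloor d/2\rfloor-1)})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $D=d=4$, using the Unique Games Theorem, the threshold is exactly $\lceil1/\alpha\rceil$. Greedy covering achieves these bounds once a linear program has chosen which examples to set aside.
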